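\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\im}{\mathrm i}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wh}{\widehat}

\title{A short proof of the asymmetric compressive\\ learning guarantees for quantized sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asymmetric compressive learning, a dataset is summarized by an average of periodic features, such as one-bit features, and a model is fitted to this sketch as if ordinary random Fourier features had been used. Schellekens and Jacques bounded the excess risk of this procedure for k-means and Gaussian mixtures. Their argument imports a uniform kernel approximation theorem, truncates the Gaussian tails, and estimates covering numbers.

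We give a short, self-contained proof that needs none of these steps. It rests on a fact of plane geometry: two independent symmetric perturbations of a point form the diameter of a disc that contains the point at least half of the time. We obtain the same error and confidence from a sketch that is no larger, under a second moment assumption only. For Gaussian mixtures, the tail term disappears and the covariances need not be diagonal. We also correct two points in the original statements.
\end{abstract}

\begin{IEEEkeywords}
Compressive learning, quantized sketches, random periodic features, PAC-Bayesian method.
\end{IEEEkeywords}

\section{Introduction}

When a dataset is too large to be stored or read repeatedly, one can try to learn from a summary of it. \emph{Compressive learning} (CL)~\cite{GBKT} uses as summary, or \emph{sketch}, the average of a feature map $\Phi$ over the data, typically random Fourier features~\cite{RR}. It then selects the model whose own sketch is closest.

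A sensor may only be able to compute a cheaper map $\Psi$, such as the signs of those features~\cite{QCKM}, while the optimizer still needs the smooth map $\Phi$. This is \emph{asymmetric} CL (ACL). The main guarantee of Schellekens and Jacques~\cite[Cor.~1]{SJ} says that, for k-means and Gaussian mixture modeling (GMM) in a box of $\R^d$, the asymmetry adds $O(\sqrt{\epsilon_0})$ to the excess risk bound once the sketch size is $\epsilon_0^{-2}d$ times a logarithmic factor.

The difficulty lies in showing that $\Psi(x)-\Phi(x)$ is almost orthogonal to $\Phi(y)$ for all relevant $x$ and $y$ at once, although $\Psi$ is discontinuous. In~\cite{SJ}, this is delegated to the main uniform bound of a separate paper~\cite{BW}. Here we prove what is needed directly, from the inequalities of Hoeffding, Markov and Jensen.

\textbf{Contributions:}
We fix the setting in Sec.~\ref{sec:background}. In Sec.~\ref{sec:generic}, we reprove in a few lines the deterministic step~\cite[Prop.~1]{SJ}, which reduces the guarantee to a Limited Projected Distortion (LPD) property. The new argument is in Sec.~\ref{sec:lpd}. It establishes the LPD for all distributions with bounded second moment, so that both tasks follow from one statement, Thm.~\ref{thm:main}. The proof uses no result of~\cite{SJ} or~\cite{BW}, no net, and no truncation.

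\emph{Remark:} We depart from the text of~\cite{SJ} in two places, and give a counterexample for each. First, its intermediate Prop.~2, on general compact sets, is false with the printed constant. Our proof does not use it, and App.~\ref{app:entropy} proves a corrected form. Second, the GMM sketch size in~\cite[Cor.~1]{SJ} contains a variance $S$ where the standard deviation $\sqrt S$ is needed. We prove the version with $\sqrt S$. We also obtain the printed version, except in a small-scale regime where it can fail (App.~\ref{app:variance}). The appendices play no role in the main proof.

\section{Background and problem statement}
\label{sec:background}

\textbf{Notations and definitions:}
We write $\|\cdot\|$ for the Euclidean norm and $\langle a,b\rangle=\sum_j a_j\bar b_j$. Scalar functions act on vectors entrywise. The relative entropy of two probability measures is $\KL(\Pi'\|\Pi)=\E_{\Pi'}\log(\mathrm d\Pi'/\mathrm d\Pi)$. Hoeffding's lemma~\cite{Hoeffding} states that a random variable $Z\in[a,b]$ satisfies
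\begin{equation}\label{eq:hoeffding}
\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2(b-a)^2/8},\qquad\lambda\in\R.
\end{equation}

\subsection{Compressive learning}

A task consists of a parameter set $\Theta$ and a risk $\cR(\theta;\cP)=\E_{x\sim\cP}\,\ell(x,\theta)$, assumed finite on the distributions considered. We denote by $\theta^*$ a minimizer of the risk under the data distribution $\cP_0$, and by $\wh\cP$ the empirical distribution of the dataset.

Each $\theta$ is represented by a distribution $\cP_\theta$ on $\R^d$ with
\begin{equation}\label{eq:consistency}
\cR(\theta;\cP_\theta)\le\cR(\theta';\cP_\theta)\quad\text{for all }\theta'\in\Theta.
\end{equation}
These distributions form the \emph{model set} $\cG$. For k-means, $\cP_\theta$ is a mixture of Dirac masses at the centroids, and $\ell$ is the squared distance to the nearest centroid. For GMM, $\cP_\theta=\sum_k w_k\cN(\mu_k,\Gamma_k)$, and $\ell$ is its negative log-density.

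A feature map $\Phi:\R^d\to\mathbb C^m$ defines the sketch operator $\A_\Phi(\cP)=\E_{x\sim\cP}\Phi(x)$. Let $\|\cP-\cQ\|_\cR=\sup_\theta|\cR(\theta;\cP)-\cR(\theta;\cQ)|$.

\begin{definition}[LRIP~\cite{GBKT}]
The Lower Restricted Isometry Property holds with constant $\gamma$ if, for all $\cP,\cQ\in\cG$,
\[
\|\cP-\cQ\|_\cR\le\gamma\|\A_\Phi(\cP)-\A_\Phi(\cQ)\|.
\]
\end{definition}

Our benchmark is the excess risk bound of symmetric CL,
\begin{align}
\eta:={}&2\inf_{\cQ\in\cG}\big\{\|\cP_0-\cQ\|_\cR+2\gamma\|\A_\Phi(\cP_0)-\A_\Phi(\cQ)\|\big\}\notag\\
&+4\gamma\|\A_\Phi(\cP_0)-\A_\Phi(\wh\cP)\|.\label{eq:eta}
\end{align}

\subsection{Asymmetric CL with periodic sketches}

ACL sketches the data with a second map $\Psi$ and returns
\begin{equation}\label{eq:acl}
\wh\theta\in\arg\min_{\theta\in\Theta}\|\A_\Psi(\wh\cP)-\A_\Phi(\cP_\theta)\|.
\end{equation}
The maps of interest are
\begin{equation}\label{eq:maps}
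\Phi(x)=\frac{e^{\im(\Omega^\top x+\xi)}}{\sqrt m},\qquad
\Psi(x)=\frac{f(\Omega^\top x+\xi)}{F_1\sqrt m}.
\end{equation}
The columns $\omega_1,\dots,\omega_m$ of $\Omega$ have law $\Lambda$, the dithers $\xi_j$ are uniform on $[0,2\pi)$, and all are independent. The function $f:\R\to\mathbb C$ is bounded, Borel and $2\pi$-periodic, with $F_1:=\frac1{2\pi}\int_0^{2\pi}f(t)e^{-\im t}\,\mathrm dt\ne0$. It is also \emph{mean Lipschitz}~\cite{BW}:
\begin{equation}\label{eq:meanlip}
\frac1{2\pi}\int_0^{2\pi}\sup_{|r|\le\delta}|f(t+r)-f(t)|\,\mathrm dt\le L_f^\mu\,\delta
\end{equation}
for $0\le\delta\le\pi$, and hence for all $\delta\ge0$ by periodicity. This covers the one-bit map $q(t)=\operatorname{sign}\cos t+\im\operatorname{sign}\sin t$ and the modulo map of~\cite{SJ}. We keep the constants of that paper:
\begin{gather*}
C_\Lambda=\max_{\|a\|=1}\E_{\omega\sim\Lambda}|\omega^\top a|\in(0,\infty),\\
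C_f=1+\frac{\|f\|_\infty}{|F_1|}\ge2,\qquad
c_f=4C_\Lambda\Big(4+\frac{L_f^\mu}{|F_1|}\Big).
\end{gather*}

\textbf{Previous work:}
The only earlier argument for the ACL guarantee that we know is that of~\cite{SJ}, built on~\cite{BW}. Ours uses the PAC-Bayesian method~\cite{McA}, that is, an exponential moment bound combined with the Donsker--Varadhan inequality. Its use as a substitute for nets comes from Catoni and co-authors, e.g.,~\cite{AC}. It is developed by Zhivotovskiy~\cite{Zhi}, and applied by Oliveira and Rico~\cite{OR} to discontinuous counting functions.

Three other ingredients are also known. Local upper envelopes are the basis of bracketing~\cite{VW} and underlie~\eqref{eq:meanlip}. Paying a factor two to pass from a symmetric distribution to its center is familiar for linear classifiers~\cite{LST}. Our relative entropy computation is the one that bounds the capacity of a Gaussian channel~\cite{CT}. What we add is the two-point envelope of Lemma~\ref{lem:disc}, which makes these tools work for every mean Lipschitz map.

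\section{A generic risk bound for ACL}
\label{sec:generic}

In this section the task and the maps $\Phi,\Psi$ are arbitrary. Let $\wh\cG$ be a set containing the admissible empirical distributions.

\begin{definition}[LPD~\cite{SJ}]
The LPD holds with error $\epsilon$ if, for all $\cP\in\wh\cG$ and $\cQ\in\cG$, the quantity
\[
\Delta(\cP,\cQ):=\langle\A_\Psi(\cP)-\A_\Phi(\cP),\A_\Phi(\cQ)\rangle
\]
has modulus at most $\epsilon$.
\end{definition}

The next result is~\cite[Prop.~1]{SJ}. The proof is essentially the original one, without the detour through the minimizer of the symmetric problem.

\begin{proposition}[LRIP and LPD control the risk]\label{prop:generic}
Suppose that the LRIP holds with constant $\gamma$, the LPD holds with error $\epsilon$, and $\wh\cP\in\wh\cG$. Then
\[
\cR(\wh\theta;\cP_0)-\cR(\theta^*;\cP_0)\le\eta+4\gamma\sqrt\epsilon.
\]
\end{proposition}

\begin{proof}
Fix $\cQ\in\cG$. Put $z=\A_\Phi(\wh\cP)$, $z'=\A_\Psi(\wh\cP)$, $a=\A_\Phi(\cQ)$ and $\hat a=\A_\Phi(\cP_{\wh\theta})$. By~\eqref{eq:acl} and the LPD,
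\begin{multline*}
\|z-\hat a\|^2-\|z-a\|^2\\
=\|z'-\hat a\|^2-\|z'-a\|^2+2\Re\langle z'-z,\hat a-a\rangle\le4\epsilon.
\end{multline*}
Hence $\|\hat a-a\|\le2\|z-a\|+2\sqrt\epsilon$, and the LRIP gives
\[
\|\cP_{\wh\theta}-\cP_0\|_\cR\le\|\cP_0-\cQ\|_\cR+2\gamma\|z-a\|+2\gamma\sqrt\epsilon.
\]
Splitting $z-a$ at $\A_\Phi(\cP_0)$ and taking the infimum over $\cQ$ bounds the left side by $\eta/2+2\gamma\sqrt\epsilon$. By~\eqref{eq:consistency}, $\wh\theta$ is optimal under $\cP_{\wh\theta}$, so its excess risk under $\cP_0$ is at most $2\|\cP_{\wh\theta}-\cP_0\|_\cR$.
\end{proof}

\section{Proving the LPD by smoothing}
\label{sec:lpd}

From now on the maps are those of~\eqref{eq:maps}. We bound each term of $\Delta$ by a Gaussian average of a bounded function with small mean. A single exponential moment then controls all these averages.

\subsection{Assumption on the second moments}

\begin{assumption}\label{as:moment}
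There are $c\in\R^d$ and $R\ge0$ such that $\E_{x\sim\cP}\|x-c\|^2\le R^2$ for every $\cP\in\cG\cup\wh\cG$.
\end{assumption}

Suppose that the data, and the centroids or Gaussian means, lie in a box with center $c$ and longest side $W$. For GMM, suppose also that $\lambda_{\max}(\Gamma_k)\le S$; for k-means, put $S=0$. Since the second moment of $\cN(\mu,\Gamma)$ about $c$ is $\|\mu-c\|^2+\operatorname{tr}\Gamma$, Assumption~\ref{as:moment} holds for both tasks with
\begin{equation}\label{eq:R}
4R^2=d\,(W^2+4S).
\end{equation}

\subsection{Bounding each feature by a two-point envelope}

Let $g(t)=(f(t)/F_1-e^{\im t})/C_f$, so that $|g|\le1$. Fix $\alpha\in\mathbb C$ with $|\alpha|=1$. For $p\in\R^2$ and $w=(x,y)\in\R^{2d}$, define
\begin{align*}
\varphi(p)&=\Re\big(\alpha\,g(p_1)e^{-\im p_2}\big)\in[-1,1],\\
t_j(w)&=(\omega_j^\top x+\xi_j,\ \omega_j^\top y+\xi_j)\in\R^2.
\end{align*}
In this notation,
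\begin{equation}\label{eq:sum}
\Re\big(\alpha\Delta(\cP,\cQ)\big)=C_f\,\E_{w\sim\cP\otimes\cQ}\,\frac1m\sum_{j=1}^m\varphi(t_j(w)).
\end{equation}
Put $L=c_f/(8C_\Lambda)=2+L_f^\mu/(2|F_1|)$. For fixed $\omega_j$, $w$ and $\delta\ge0$, averaging over the dither gives
\begin{equation}\label{eq:dither}
\E_{\xi_j}\varphi(t_j(w))=0,\quad
\E_{\xi_j}\sup_{\|h\|_\infty\le\delta}\varphi(t_j(w)+h)\le L\delta.
\end{equation}
The equality holds because the first Fourier coefficient of $g$ vanishes. The inequality then follows from~\eqref{eq:meanlip}, since $|g|\le1$ and $C_f\ge2$ give
\[
|\varphi(p+h)-\varphi(p)|\le\frac{|f(p_1+h_1)-f(p_1)|}{2|F_1|}+\frac{|h_1|}2+|h_2|.
\]

For $v,v'\in\R^{2d}$, let $B_j(v,v')\subset\R^2$ be the closed disc having the segment $[t_j(v),t_j(v')]$ as a diameter. Our envelope is\footnote{These suprema are universally measurable, jointly in all variables, which suffices for the use of Fubini's theorem below.}
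\[
Z_j(v,v')=2\sup_{B_j(v,v')}\varphi\;-\;\varphi(t_j(v))\ \in[-1,3].
\]

\begin{lemma}[Two-point envelope]\label{lem:disc}
(a) Fix $\Omega$, $\xi$ and $w$. If $v,v'$ are independent with law $\cN(w,\sigma^2I_{2d})$, then
\[
\varphi(t_j(w))\le\E_{v,v'}Z_j(v,v').
\]
(b) For fixed $v,v'$, we have
\[
\E_{\Omega,\xi}Z_j(v,v')\le c_f\|v-v'\|/\sqrt{32}.
\]
\end{lemma}

\begin{proof}
(a) By Thales' theorem, $t_j(w)\in B_j(v,v')$ exactly when
\[
\langle t_j(v)-t_j(w),\ t_j(v')-t_j(w)\rangle\le0.
\]
Given $v$, this has probability at least $1/2$, because the second vector has a symmetric law. The difference $\sup_{B_j}\varphi-\varphi(t_j(v))$ is always nonnegative, and on this event it is at least $\varphi(t_j(w))-\varphi(t_j(v))$. Therefore
\[
\varphi(t_j(w))-\varphi(t_j(v))\le2\,\E_{v'}\big[\textstyle\sup_{B_j}\varphi-\varphi(t_j(v))\big].
\]
Add $\varphi(t_j(v))$ and average over $v$.

(b) Write $v-v'=(a,b)$. The disc has center $t_j(\frac{v+v'}2)$ and radius at most $\frac12(|\omega_j^\top a|+|\omega_j^\top b|)$, a bound that does not involve $\xi_j$. By~\eqref{eq:dither},
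\[
\E Z_j\le LC_\Lambda(\|a\|+\|b\|)\le\frac{c_f}8\sqrt2\,\|v-v'\|.\qedhere
\]
\end{proof}

\subsection{Proving the LPD for random periodic features}

\begin{proposition}[LPD from second moments]\label{prop:lpd}
Under Assumption~\ref{as:moment}, let $\epsilon_0>0$ and
\begin{equation}\label{eq:m}
m\ge64\,\epsilon_0^{-2}\,d\log\big(1+4c_f^2R^2/\epsilon_0^2\big).
\end{equation}
Then the LPD holds with error $C_f\epsilon_0$, with probability at least $1-3e^{-m\epsilon_0^2/64}$.
\end{proposition}

\begin{proof}
Set $\lambda=\epsilon_0/\sqrt{32}$, $\sigma=\epsilon_0/(2c_f\sqrt d)$ and $\tau^2=\sigma^2+R^2/d$. We use the following laws for the pair $(v,v')$:
\[
\Pi_w=\cN(w,\sigma^2I_{2d})^{\otimes2},\qquad\Pi=\cN((c,c),\tau^2I_{2d})^{\otimes2}.
\]
For $w=(x,y)$, the Gaussian densities give
\[
\KL(\Pi_w\|\Pi)=2d\log\frac{\tau^2}{\sigma^2}+\frac{\|x-c\|^2+\|y-c\|^2-2R^2}{\tau^2}.
\]
Thus, by Assumption~\ref{as:moment} and~\eqref{eq:m}, for all $\cP\in\wh\cG$ and $\cQ\in\cG$,
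\begin{equation}\label{eq:kl}
\E_{w\sim\cP\otimes\cQ}\KL(\Pi_w\|\Pi)\le m\lambda^2.
\end{equation}

Consider $Y=\lambda\sum_j(Z_j-\E_{\Omega,\xi}Z_j)$, a function of $(v,v')$. By~\eqref{eq:hoeffding} and independence, $\E_{\Omega,\xi}e^Y\le e^{2m\lambda^2}$ at each $(v,v')$. By Fubini's theorem and Markov's inequality, the event
\[
\E_\Pi\,e^Y\le e^{3m\lambda^2}
\]
has probability at least $1-e^{-m\lambda^2}$. On this event, Jensen's inequality gives, for every $w$,
\[
\E_{\Pi_w}Y-\KL(\Pi_w\|\Pi)=\E_{\Pi_w}\log\Big(e^Y\frac{\mathrm d\Pi}{\mathrm d\Pi_w}\Big)\le3m\lambda^2.
\]
Moreover, $\E_{\Pi_w}\|v-v'\|\le2\sigma\sqrt d=\epsilon_0/c_f$, so Lemma~\ref{lem:disc}(b) yields $\E_{\Pi_w}\E_{\Omega,\xi}Z_j\le\lambda$. By Lemma~\ref{lem:disc}(a),
\[
\frac1m\sum_j\varphi(t_j(w))\le\lambda+\frac{\E_{\Pi_w}Y}{m\lambda}\le4\lambda+\frac{\KL(\Pi_w\|\Pi)}{m\lambda}.
\]
With~\eqref{eq:sum} and~\eqref{eq:kl}, this gives $\Re(\alpha\Delta(\cP,\cQ))\le5C_f\lambda$ for all $\cP\in\wh\cG$ and $\cQ\in\cG$ simultaneously.

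Finally, let $\alpha$ run over the eighth roots of unity. Then $|\Delta|\cos\frac\pi8\le\max_\alpha\Re(\alpha\Delta)$, and $5/\sqrt{32}<0.9<\cos\frac\pi8$. Hence $|\Delta|\le C_f\epsilon_0$ on $\wh\cG\times\cG$, except with probability at most $\min(1,8e^{-m\lambda^2})\le\sqrt8\,e^{-m\epsilon_0^2/64}$.
\end{proof}

\subsection{ACL guarantees for k-means and GMM}

\begin{theorem}[ACL guarantee]\label{thm:main}
Consider k-means (with $S=0$) or GMM (with $\lambda_{\max}(\Gamma_k)\le S$), the centroids or means being restricted to a box with longest side $W$. Let $\epsilon_0>0$ and
\begin{equation}\label{eq:mfinal}
m\ge64\,\epsilon_0^{-2}\,d\log\Big(1+\frac{c_f^2\,d\,(W^2+4S)}{\epsilon_0^2}\Big).
\end{equation}
With probability at least $1-3e^{-m\epsilon_0^2/64}$ over $(\Omega,\xi)$, the following holds for all datasets in the box. If $\A_\Phi$ has the LRIP with constant $\gamma$, then every solution of~\eqref{eq:acl} satisfies
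\[
\cR(\wh\theta;\cP_0)-\cR(\theta^*;\cP_0)\le\eta+4\gamma\sqrt{C_f\,\epsilon_0}.
\]
\end{theorem}

\begin{proof}
Apply Prop.~\ref{prop:lpd} with~\eqref{eq:R}, and then Prop.~\ref{prop:generic}.
\end{proof}

Let us compare this with~\cite[Cor.~1]{SJ}. The probability and the k-means risk bound are identical. The GMM risk bound there has an additional term proportional to $\gamma e^{-\rho^2/4}$, for a parameter $\rho>d$. The sketch size required there is
\begin{equation}\label{eq:mSJ}
m\ge128\,\epsilon_0^{-2}\,d\log\big(1+c_f\sqrt d\,(W+2b)/\epsilon_0\big),
\end{equation}
where $b$ is a margin added around the box. Since $1+t^2\le(1+t)^2$ for $t\ge0$, condition~\eqref{eq:mSJ} implies~\eqref{eq:mfinal} whenever $W^2+4S\le(W+2b)^2$.

This holds for k-means, where $b=S=0$. It also holds for GMM with a margin of $\rho$ standard deviations, $b=\rho\sqrt S$, which is what the tail computation in~\cite[Lemma~2]{SJ} uses. The margin printed there is $b=\rho S$. That version follows too if $\rho W+\rho^2S\ge1$, for instance if $W\ge1/d$ or $S\ge1/d^2$. Outside this range it can fail (App.~\ref{app:variance}).

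\section{Conclusion}

The ACL guarantee follows from a comparison of squared distances, a two-point envelope and one exponential moment bound. Since relative entropy can be averaged over the data and the model, unbounded distributions need no separate treatment, and any task satisfying Assumption~\ref{as:moment} is covered.

As in~\cite{SJ}, the LRIP is a hypothesis, and the result concerns global minimizers of~\eqref{eq:acl}. The sketch size still depends on the ambient dimension rather than on the complexity of the model set.

\appendices

\section{The LPD on general compact sets}
\label{app:entropy}

Let $\mathcal H_\nu(\Sigma)$ be the logarithm of the least number of balls of radius $\nu$, centered in a compact set $\Sigma$, that cover $\Sigma$. Suppose that all distributions in $\cG\cup\wh\cG$ give $\Sigma$ mass at least $1-\zeta$. The claim of~\cite[Prop.~2]{SJ} is that
\begin{equation}\label{eq:entropy}
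m\ge128\,\epsilon_0^{-2}\,\mathcal H_{\epsilon_0/c_f}(\Sigma)
\end{equation}
implies the LPD with error $C_f(\epsilon_0+2\zeta)$, with probability at least $1-3e^{-m\epsilon_0^2/64}$.

\textbf{Counterexample:}
Take $f=q$. Fix $s\in[0,2\pi)$ and $0<\epsilon_0<|g(s)|$, and then $m$ with $3e^{-m\epsilon_0^2/64}<1/2$. Let $\Lambda$ be uniform on the canonical basis of $\R^d$, so that $C_\Lambda=d^{-1/2}$. Let $\Sigma$ be the centered ball of radius $\epsilon_0/c_f$, which grows like $\sqrt d$. The entropy in~\eqref{eq:entropy} is then zero. Let $\cG=\wh\cG$ consist of the Dirac masses on $\Sigma$, so that $\zeta=0$.

As $d\to\infty$, the $\omega_j$ are distinct with probability tending to one. In that case $x=\sum_j(s-\xi_j)\omega_j$ has norm at most $2\pi\sqrt m$, so it lies in $\Sigma$ for large $d$. All its phases $\omega_j^\top x+\xi_j$ equal $s$. Hence $|\Delta(\delta_x,\delta_x)|=C_f|g(s)|>C_f\epsilon_0$, contrary to the claim.

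The reason is that $C_\Lambda$ controls one direction at a time, whereas a ball contains all directions. Lemma~\ref{lem:disc}(b) only involves a fixed direction, which is why Thm.~\ref{thm:main} keeps $C_\Lambda$. For general sets, ordinary bracketing gives the following repair.

\begin{proposition}[Corrected entropy form]
The claim above holds if $C_\Lambda$ is replaced by $M=\E_{\omega\sim\Lambda}\|\omega\|$ in $c_f$.
\end{proposition}

\begin{proof}
The covering radius becomes $\nu=\epsilon_0/(8LM)$. By~\eqref{eq:entropy}, a minimal cover has at most $e^{m\epsilon_0^2/64}$ pairs of centers $w$. For each of them, the variables
\[
U_j(w)=\sup\{\varphi(t_j(w)+h):\|h\|_\infty\le\nu\|\omega_j\|\}\in[-1,1]
\]
are independent, with mean at most $\epsilon_0/8$ by~\eqref{eq:dither}. By~\eqref{eq:hoeffding} and Markov's inequality, their average exceeds $5\epsilon_0/8$ with probability at most $e^{-m\epsilon_0^2/8}$.

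Now $U_j(w)$ dominates $\varphi\circ t_j$ on the corresponding product of two balls. A union bound over $w$ and the eight values of $\alpha$ thus gives $|\Delta(\delta_x,\delta_y)|\le C_f\epsilon_0$ on $\Sigma^2$, except with probability at most $\min(1,8e^{-7m\epsilon_0^2/64})\le3e^{-m\epsilon_0^2/64}$. The complement of $\Sigma^2$ has $\cP\otimes\cQ$-mass at most $2\zeta$, and $|\Delta(\delta_x,\delta_y)|\le C_f$ there. Integrating completes the proof.
\end{proof}

\section{The variance in the GMM sketch size}
\label{app:variance}

We show that~\eqref{eq:mSJ} with $b=\rho S$ does not imply the GMM risk bound of~\cite[Cor.~1]{SJ} for small $S$. Take $f=q$, the box $\{0\}$, and $\cP_0=\wh\cP=\delta_0$. The models are $\cN(0,S\operatorname{diag}\theta)$ with $\theta\in[1/\kappa,1]^d$ and $\kappa=e^{60}$. Some lower bound on the variances is needed for the LRIP to hold at all.

Let $d\to\infty$ through squares, and set
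\[
m=d^{3/2},\quad\epsilon_0=16/\sqrt m,\quad\rho=2d,\quad a=d^{-1/3}.
\]
Let $\Lambda$ be uniform on the canonical basis scaled by $\sqrt{a/S}$. For fixed $d$, the product $c_fS$ is proportional to $\sqrt S$, so we can choose $S$ small enough that~\eqref{eq:mSJ} holds. The claimed failure probability is $3e^{-4}<1$.

By Chernoff's bound, with probability tending to one, every axis $i$ is drawn $n_i\in[\sqrt d/4,2\sqrt d]$ times. We condition on such an $\Omega$. If $\omega_j$ lies on axis $i$, the $j$th entry of $\A_\Phi(\cP_\theta)$ is $e^{\im\xi_j}e^{-a\theta_i/2}/\sqrt m$. Therefore
\begin{gather*}
\|\A_\Phi(\cP_\theta)-\A_\Phi(\cP_{\theta'})\|\ge a\|\theta-\theta'\|/(8\sqrt d),\\
\|\cP_\theta-\cP_{\theta'}\|_\cR\le\tfrac\kappa2\|\theta-\theta'\|_1,
\end{gather*}
and the LRIP holds with $\gamma=4\kappa d/a$. Choosing all $\theta_i=1/\kappa$ in~\eqref{eq:eta} gives $\eta\le2(d/2+\gamma a/\kappa)=9d$. Since $\gamma\sqrt{\epsilon_0}=O(d^{23/24})$ and $\gamma e^{-\rho^2/4}\to0$, the claimed risk bound is at most $9d+o(d)$.

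Up to an additive constant, the squared cost in~\eqref{eq:acl} is $\frac1m\sum_in_i(e^{-a\theta_i/2}-X_i)^2$. Here the $X_i$ are independent, and $X_i$ averages $n_i$ independent copies of $\frac\pi4(|\cos\xi_1|+|\sin\xi_1|)$, a nonconstant variable of mean one. Thus $\wh\theta_i=1$ whenever $X_i\le1-a/2$.

Since $a\sqrt{n_i}\to0$, the central limit theorem shows that this event has probability $\frac12+o(1)$, uniformly in $i$. With probability tending to one, at least $d/3$ of the $\wh\theta_i$ therefore equal one. The excess risk $\frac12\sum_i\log(\kappa\wh\theta_i)$ is then at least $10d$, which exceeds the claimed bound.

\end{document}
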